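# Sharp Constants for Stabilized False Discovery Rate Control with Signed-Max Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The FDR Stabilizer of Sun, Cai and Zhong reruns a randomized selection procedure and reports as many top-ranked features as an average run selects. We ask how its false discovery rate (FDR) depends on the function that combines a feature's score with the score of its knockoff or decoy. We suppose that the feature's own score is the same in every run, that features are ranked by selection frequency, and that the runs share a threshold with nominal level $q$ and offset $b$.

For the signed maximum, the FDR is at most $\{(1+\sqrt2)/2+6/b\}q$ in finite samples, provided only that the null signs in each run are fair coin flips. For every antisymmetric combining function that is not a signed maximum of transformed scores, the worst-case FDR is one. The leading constant falls from $1.207$ to $1.094$ for independent nulls with exchangeable decoys. It falls to $1.045$ if, in addition, the signals are independent with monotone likelihood ratios and the number of runs grows. All three constants are sharp for $q\le0.8$. They also hold asymptotically for the original algorithm when discoveries are numerous and the thresholds of the runs nearly agree. As an application, we show that averaged target-decoy competition has worst-case asymptotic FDR $1.140\ldots\times q$ for independent nulls with exchangeable decoys and $q\le 0.8$.

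## 1 Introduction

Many procedures for feature selection compare each feature with a randomly generated negative control. Examples are knockoffs (Barber and Candès, 2015; Candès et al., 2018), data splitting (Dai et al., 2023) and target-decoy competition (Elias and Gygi, 2007). Their aim is to control
$$FDR=\mathbb E[FDP],\qquad FDP=\frac{|\hat S\cap N|}{|\hat S|\vee1},$$
where $\hat S$ is the selected set and $N$ is the set of nulls. Since the controls are random, two analyses of the same data can disagree.

Several ways of combining runs are known. Ren et al. (2023) used voting to bound the expected number of false discoveries, and Nir and Keinan (2026) studied how many selections survive a vote. Nguyen et al. (2020) aggregated $p$-values, assuming i.i.d. null statistics. Ren and Barber (2024) obtained finite-sample FDR control by averaging e-values, and Lee and Ren (2024) raised its power by conditional calibration. Averaged e-values can, however, select nothing when every run selects many features. Ramdas (2026) controlled an error rate for fractional selections, noting that a subsequent binary selection needs its own analysis. When a feature and all its controls are jointly exchangeable, one can instead hold a single multi-way competition (Gimenez and Zou, 2019; Emery et al., 2020; Lee et al., 2026).

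The FDR Stabilizer of Sun et al. (2025) keeps the average number of discoveries by construction. So does the earlier averaged target-decoy competition of Keich and Noble (2017). We know of no FDR guarantee for the latter. The asymptotic guarantee stated for the former treats the base procedure as a black box. It assumes that the expected fraction of misordered null–signal pairs is $o(1/p)$, where $p$ is the number of features.

In this paper, we ask which statistics can be stabilized when nulls and signals are not separated. The function that combines a score with its control has no bearing on the validity of a single run, so it has been studied as a matter of power (Dai et al., 2023; Ke et al., 2024). We show that after stabilization it determines validity.

A toy calculation shows the mechanism. At some threshold, let 8000 signals beat their controls in every run, 1000 nulls do so in 70% of runs, and 500 further signals do so in 60% of runs. An average run selects 9000 features, of which 700 are null. The 9000 most frequently selected features include all 1000 nulls, an increase of 43%.

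The nulls took their 300 extra places from signals that sometimes lose. With the signed maximum, each such loss is a large negative statistic, which the filter has already charged to its error budget. The filter therefore estimates $700+200=900$ false discoveries, and the truth exceeds this estimate by only 11%. With other combining functions, a signal can lose without being charged.

Our contributions are as follows. First, for signed maxima with run-independent scores and a common threshold, we prove a finite-sample FDR bound with leading constant $(1+\sqrt2)/2$. It holds for any signal strength, number of runs and dependence between runs. Second, we find the smaller constants that hold for exchangeable decoys, and we prove all the constants sharp for $q\le0.8$. Third, we prove that every essentially different combining function has worst-case FDR one. Finally, we compare the three standard mirror functions in a Gaussian model and find the exact constant for averaged target-decoy competition.

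Section 2 gives the setting, and Section 3 gives the procedure and its basic inequality. Section 4 states the main theorems, and Section 5 contains the applications. Proofs are in the Supplementary Material at the end.

## 2 Model Settings and Backgrounds

The features $[p]=\{1,\dots,p\}$ are divided into nulls $N$ and signals $S$. Run $m\in[M]$ produces statistics $T_1^{(m)},\dots,T_p^{(m)}$. For $t>0$, put
$$\Pi_j(t)=\frac1M\sum_{m}\mathbf 1\{T_j^{(m)}\ge t\},\qquad d_j(t)=\frac1M\sum_{m}\mathbf 1\{T_j^{(m)}\le -t\},$$
and let $R(t)=\sum_j\Pi_j(t)$ and $D(t)=\sum_jd_j(t)$. A subscript $N$ or $S$ restricts these sums to nulls or signals. A superscript $(m)$ denotes the count in run $m$ alone.

### 2.1 Knockoff and mirror statistics

Typically $T_j^{(m)}=w(U_j,\tilde U_j^{(m)})$. Here $U_j\ge0$ is the score of feature $j$, and $\tilde U_j^{(m)}\ge 0$ is the score of its control, which we call its decoy. The function $w$ is antisymmetric: $w(u,v)=-w(v,u)$. Two common choices are the difference $u-v$ and the signed maximum
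$$w_{\max}(u,v)=\operatorname{sign}(u-v)\max(u,v).$$

Run $m$ selects the $\hat s_m$ features with $T_j^{(m)}\ge\tau_m$. Its threshold $\tau_m$ is the smallest nonzero magnitude $t=|T_j^{(m)}|$ with $1+D^{(m)}(t)\le qR^{(m)}(t)$, or $\infty$ if there is none.

### 2.2 The FDR Stabilizer

Sun et al. (2025) rank the features by an aggregate $g$ of their $M$ statistics. By their Lemma 1, the output consists of the top $\bar s=\lceil M^{-1}\sum_m\hat s_m\rceil$ features. We call this the *original Stabilizer*. Unless stated otherwise, we rank by selection frequency, which is one of the options they propose. Their default ranks by averaged e-values, which are proportional to $\sum_m\mathbf 1\{T_j^{(m)}\ge\tau_m\}/(\hat s_m\vee1)$.

## 3 Methodology: Stabilizing Signed Maxima

### 3.1 A common threshold

For finite-sample results we let all runs use one threshold, computed from averaged counts as in Keich and Noble (2017). Let $\hat S(t)$ consist of the $\lceil R(t)\rceil$ features with the largest $\Pi_j(t)$, with ties broken arbitrarily. Write $V(t)=|\hat S(t)\cap N|$.

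> **Algorithm 1 (Stabilizer with a common threshold).**
>
> *Input:* the statistics of $M$ runs, a level $q\in(0,1)$, an offset $b\ge0$.
>
> 1. Let $\tau$ be the smallest nonzero magnitude $t=|T_j^{(m)}|$ with $b+D(t)\le qR(t)$.
> 2. Return $\hat S=\hat S(\tau)$. If no such $t$ exists, set $\tau=\infty$ and return $\emptyset$.

Call the statistics *anchored* if there are random variables $U_j\ge0$, not depending on $m$, such that
$$T_j^{(m)}=U_j\quad\text{or}\quad T_j^{(m)}\le-U_j\qquad\text{for all }j,m.$$
Signed maxima are anchored if each score $U_j$ is the same in every run and differs from its decoys. They remain anchored if a tie is resolved by setting $T_j^{(m)}=\pm U_j$ with a fair coin.

**Lemma 1.** *For anchored statistics, every $t>0$ and every way of breaking ties,*
$$V(t)\le\frac{1+\sqrt2}{2}\{R_N(t)+D_S(t)\}+1,\qquad |\hat S(t)\cap S|\ge R_S(t)-\frac12\{R_N(t)+D_S(t)\}.$$

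The lemma is deterministic. Null symmetry gives $R_N\approx D_N$, so the quantity in braces is essentially the observed count $D(t)$.

### 3.2 Examples

**Example 1: Model-X knockoffs with marginal scores.** Let $U_j=u_j(\mathbf X_j,\mathbf Y)$ and $\tilde U_j^{(m)}=u_j(\tilde{\mathbf X}_j^{(m)},\mathbf Y)$, where $\mathbf X_j$ is the $j$th column of the design. The function $u_j$ may be an absolute correlation, a distance correlation, or any other measure of association. The covariates may be arbitrarily dependent.

**Example 2: Data splitting.** To test whether a mean is zero, let $a_1,a_2$ be the averages over two random halves of the sample. The mirror statistic is $\operatorname{sign}(a_1a_2)f(|a_1|,|a_2|)$. For $f(u,v)=u+v$ it equals $w_{\max}(|a_1+a_2|,|a_1-a_2|)$, and $a_1+a_2$ does not depend on the split.

**Example 3: Target-decoy competition.** Here $U_j$ is a match score against the real database, and $\tilde U_j^{(m)}$ is the score against the $m$th shuffled database. The winner keeps its score, so the statistic is the signed maximum.

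## 4 Theoretical Properties

**Assumption 1.** The statistics are anchored.

**Assumption 2.** For each $m$, given $(|T_j^{(m)}|)_{j\in N}$, the signs of the nonzero null statistics are independent fair coin flips.

**Assumption 3.** We have $T_j^{(m)}=w_{\max}(U_j,\tilde U_j^{(m)})$, with $\tilde U_j^{(m)}\neq U_j$ almost surely. The arrays $(U_j,\tilde U_j^{(1)},\dots,\tilde U_j^{(M)})$, $j\in N$, are independent, and each is exchangeable.

**Assumption 4.** The arrays with $j\in S$ are independent. Within each, the decoys are i.i.d. from a continuous law $F_j$ and are independent of $U_j$. The score $U_j$ has a nondecreasing density with respect to $F_j$.

Assumption 2 is the coin-flip property of knockoffs, which holds in Example 1 for every antisymmetric $w$ (Candès et al., 2018). It also holds in Example 2 when the null columns are independent and have i.i.d. symmetric entries. It places no restriction on the relation between runs.

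Assumption 3 implies Assumptions 1 and 2, and it includes the i.i.d. decoy model of Emery et al. (2020) without ties. It can fail for repeated knockoffs, because a knockoff may be correlated with its original. The null laws may differ between features throughout.

Put $\gamma=3-2\sqrt2$ and $C_\kappa=1/(1-\gamma/\kappa)$. The letter $K$ denotes an absolute constant whose value may change.

| Assumptions | Constant |
|---|---|
| 1 and 2 | $C_1=(1+\sqrt2)/2\approx1.207$ |
| 3 | $C_2=2/(2\sqrt2-1)\approx1.094$ |
| 3 and 4 | $C_4=4/(2\sqrt2+1)\approx1.045$ |

**Theorem 1.** *Under Assumptions 1 and 2, for all $p$, $M$, $q\in(0,1)$ and $b>0$, Algorithm 1 satisfies*

1. $FDR\le(C_1+6/b)\,q$,
2. $\displaystyle\mathbb E\,\frac{\{R_S(\tau)-|\hat S\cap S|\}_+}{|\hat S|\vee1}\le\Big(\frac12+\frac2b\Big)q$.

Running Algorithm 1 at $q=\alpha/(C_1+6/b)$ therefore controls the FDR at level $\alpha$ in finite samples. In part 2, $R_S(\tau)$ is the average number of true discoveries of the runs at the common threshold.

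**Remark 1.** Take $q=0.08$ and $b=150$, so that Theorem 1 gives $FDR\le0.1$. Section S4 gives Model-X problems on which Algorithm 1 then finds 93% of the signals asymptotically. On the same statistics, derandomized knockoffs (Ren and Barber, 2024) at level $0.1$ select nothing with probability tending to one, whatever their internal level.

**Theorem 2.** *Let $b\ge1$. For all $p$, $M$ and $q\in(0,1)$, Algorithm 1 satisfies*

1. $FDR\le(C_2+Kb^{-1/3})\,q$ *under Assumption 3,*
2. $FDR\le(C_4+1/M+Kb^{-1/3})\,q$ *under Assumptions 3 and 4.*

For the original Stabilizer, we measure the disagreement between the thresholds by the observable count
$$\Delta=\#\{j:\min_m\tau_m\le U_j<\max_m\tau_m\}.$$

**Corollary 1.** *Consider a sequence of problems with $\bar s\to\infty$ and $\Delta/\bar s\to0$ in probability. The original Stabilizer satisfies $\limsup FDR\le Cq$, where $C=C_1$ under Assumptions 1 and 2, $C=C_2$ under Assumption 3, and $C=C_4$ under Assumptions 3 and 4 with $M\to\infty$.*

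*If also $M$ is fixed and $\max_m\hat s_m/\min_m\hat s_m\to1$ in probability, the first two bounds hold for the ranking by averaged e-values.*

Next, we give lower bounds. A *large-scale sequence* is a sequence of problems indexed by $n$, with $p=O(n)$ features and $M=n$ runs that are i.i.d. given the data. Along such a sequence we allow any offsets $b=o(n)$.

**Theorem 3.** *Let $q\le0.8$, $\kappa\in\{1,2,4\}$ and $\varepsilon>0$. There is a large-scale sequence, satisfying the assumptions for $C_\kappa$ and having $\bar s\to\infty$ and $\Delta/\bar s\to0$, on which*
$$\liminf FDR\ge C_\kappa q-\varepsilon$$
*for both Algorithm 1 and the original Stabilizer.*

*For $\kappa=1$ these are Model-X problems with marginal scores. In that case the bound persists if features are ranked by any symmetric $g$ that strictly increases when all its arguments increase.*

Thus the Stabilizer can exceed the nominal level, and ranking by the mean or the median does not improve on $C_1$. The next theorem shows that the signed maximum cannot be replaced.

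**Theorem 4.** *Every measurable antisymmetric $w$ on $[0,\infty)^2$ satisfies one of the following.*

1. *There is a function $h\ge0$ such that, for all $u\ne v$,*
$$|w(u,v)|=\max\{h(u),h(v)\}\quad\text{and}\quad w(u,v)\in\{h(u),-h(v)\}.$$
*Theorem 1 then applies to every Model-X problem with marginal scores that differ from their decoys.*
2. *For every $q\in(0,1)$, there is a large-scale sequence of such problems on which $FDR\to1$ for both Algorithm 1 and the original Stabilizer. On this sequence the power of a single run stays bounded away from zero.*

## 5 Applications

### 5.1 Choice of the mirror function

Dai et al. (2023) consider, up to scale, the mirror functions $u+v$, $uv$ and $\min(u,v)$. We compare them in the Gaussian form of data splitting. The estimates $\hat\mu_j\sim N(\mu_j,\sigma_j^2)$ are independent, and $N=\{j:\mu_j=0\}$. In run $m$ the two half-sample estimates are $\hat\mu_j\pm\omega_j^{(m)}$, with fresh independent noise $\omega_j^{(m)}\sim N(0,\sigma_j^2)$. A single run controls the FDR with any of the three functions.

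**Theorem 5.** *In this model, Algorithm 1 with $b\ge1$ has the following properties.*

1. *For $f=u+v$, $FDR\le(C_4+1/M+Kb^{-1/3})\,q$ for all $(\mu_j,\sigma_j)$.*
2. *For $f=uv$, $FDR\le(2+Kb^{-1/2})\,q$ for all $(\mu_j,\sigma_j)$.*
3. *For $f=\min(u,v)$, any $q\in(0,1)$ and any $\varepsilon>0$, some large-scale sequence with unequal variances has $\liminf FDR\ge1-\varepsilon$.*

Part 2 relies on Gaussian tails, so it is consistent with Theorem 4.

### 5.2 Averaged target-decoy competition

Averaged target-decoy competition, or aTDC (Keich and Noble, 2017; Keich et al., 2019), builds its list sequentially. We analyze it in the following form. Let $\ell_j$ be the fraction of runs with $T_j^{(m)}<0$. Label the features so that $U_1\ge U_2\ge\cdots$, and put $\Lambda_i=\sum_{j\le i}(1-\ell_j)$.

At step $i$, insert feature $i$ into the list. If the list now has more than $[\Lambda_i]=\lfloor\Lambda_i+1/2\rfloor$ members, permanently delete a member with the largest $\ell_j$. Report the list once all features with $U_j\ge\tau$ have been processed, where $\tau$ is as in Algorithm 1.

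Because deletions are permanent, aTDC has a different constant:
$$C_*=\max_{0<r<1}\frac{r}{-\log(1-r)-r^2}\approx1.140 .$$

**Theorem 6.** *aTDC has the following properties.*

1. *For $b\ge1$, $FDR\le(C_1+K/b)\,q$ under Assumptions 1 and 2, and $FDR\le(C_*+Kb^{-1/2})\,q$ under Assumption 3.*
2. *Under Assumption 3, for any offsets $b\ge0$, $\limsup FDR\le C_*q$ whenever the length of the list tends to infinity in probability.*
3. *For $q\le0.8$ and $\varepsilon>0$, some large-scale sequence with independent features and i.i.d. decoys satisfies Assumption 3 and has $\liminf FDR\ge C_*q-\varepsilon$.*

## 6 Discussion

With run-independent scores and a common threshold, the combining function decides whether the Stabilizer is safe. The signed maximum costs at most a factor of about $1.21$ for large offsets, while every essentially different function can fail completely. The reason is that the signed maximum makes every missed selection visible to the filter.

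The results have limits. The finite-sample bounds are informative only for long lists, since a nonempty output has at least $b/q$ members, and we have not optimized the terms in $b$. The lower bounds use $M\to\infty$. We do not claim that parts 1 and 2 of Theorem 5 are sharp within the Gaussian model. Finally, scores that change between runs, such as jointly fitted Lasso coefficients, are generally not anchored. For them we have only the following correction, which may be conservative.

**Remark 2.** Let $H(t)=\sum_j\Pi_j(t)\{1-\Pi_j(t)-d_j(t)\}$, which vanishes for anchored statistics. If $D$ is replaced by $D+2H$ in Algorithm 1, then part 1 of Theorem 1 holds under Assumption 2 alone.

# Supplementary Material

## S1 Proof of Lemma 1

For $C\ge1$ and $y\ge0$, let $\lambda_C(y)=Cy/(1-y)$ if $y<1/(1+C)$, and $\lambda_C(y)=1$ otherwise. This function is nondecreasing and satisfies $\lambda_C(y)(1-y)\le Cy$. Put
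$$\psi_C(x)=1-x\lambda_C(x),\qquad\varphi(x)=1-x+\frac{x^2}{1-x}=\frac1{1-x}-2x .$$
The function $\varphi$ is convex on $[0,1)$. Its minimum is $1-\gamma=1/C_1$, attained at $y_0=1-1/\sqrt2$. For $x\in[0,1]$,
$$\psi_C(x)-C(1-x)=\begin{cases}1-C\varphi(x),&x<1/(1+C),\\(1-C)(1-x)\le0,&\text{otherwise.}\end{cases}\tag{1}$$
In particular, $\psi_{C_1}(x)\le C_1(1-x)$.

**Lemma S1.** *Let $B\subseteq J\subseteq[p]$ and $r,\ell_j\in[0,1]$. Suppose that $\ell_j\le r$ on $B$ and $\ell_j\ge r$ on $J\setminus B$. Put $\rho=|B|-\sum_{j\in J}(1-\ell_j)$. Then for every $\lambda\in[0,1]$,*
$$|B\cap N|\le\lambda\rho+\sum_{j\in J\cap N}\big[(1-\lambda)\mathbf 1\{\ell_j\le r\}+\lambda(1-\ell_j)\big]+\lambda\sum_{j\in J\cap S}\big[\mathbf 1\{\ell_j\ge r\}-\ell_j\big].\tag{2}$$
*Moreover, for every $C\ge1$,*
$$|B\cap N|\le\lambda_C(r)\rho+\sum_{j\in J\cap N}\psi_C(\ell_j)+C\sum_{j\in J\cap S}\ell_j.\tag{3}$$

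*Proof.* Replace the two indicators in (2) by the smaller quantities $\mathbf 1\{j\in B\}$ and $\mathbf 1\{j\notin B\}$. The right side then equals $|B\cap N|$, which proves (2).

Now take $\lambda=\lambda_C(r)$. A null term equals $1-\lambda\ell_j\le\psi_C(\ell_j)$ if $\ell_j\le r$. Otherwise it is at most $1-\ell_j\le\psi_C(\ell_j)$. A signal term is nonpositive if $\ell_j<r$. Otherwise it is at most $\lambda_C(\ell_j)(1-\ell_j)\le C\ell_j$. ∎

For anchored statistics, let $\ell_j$ be the fraction of runs with $T_j^{(m)}<0$, which we call the *loss* of feature $j$. Call $J=\{j:U_j\ge t\}$ the set of *candidates*. On $J$ we have $\Pi_j(t)=1-\ell_j$ and $d_j(t)=\ell_j$, and off $J$ we have $\Pi_j(t)=0$.

At least $\lceil R(t)\rceil$ features have $\Pi_j(t)>0$. Hence $B=\hat S(t)$ consists of candidates with $\ell_j<1$. If $B$ is empty, the lemma is trivial. Otherwise Lemma S1 applies with $r=\max_{j\in B}\ell_j<1$ and $\rho\in[0,1)$. Inequality (3) with $C=C_1$ gives the first claim.

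Since $|B\cap S|=R+\rho-V$, the second claim is equivalent to $V\le\rho+R_N+(R_N+D_S)/2$. This is clear if $r=0$, because then $V\le R_N$. If $r>0$, put $x=r/(1-r)$. Then
$$\mathbf 1\{\ell\le r\}\le(1+x)(1-\ell),\qquad \mathbf 1\{\ell\ge r\}-\ell\le\ell/x .$$
With $\lambda=x^2/(1+x^2)$, inequality (2) gives
$$V\le\rho+R_N+\frac{x}{1+x^2}(R_N+D_S),$$
and $x/(1+x^2)\le1/2$. ∎

## S2 Proofs of Theorem 1 and Remark 2

The common threshold need not be a stopping time for any run. We therefore bound the null random walk uniformly in $t$, as Katsevich and Sabatti (2019) and Katsevich and Ramdas (2020) did for a single run.

For $c>1$, put
$$\theta=\frac{c-1}{2c},\qquad G_m=\sup_{t>0}\{R_N^{(m)}(t)-cD_N^{(m)}(t)\}\ge0,\qquad\bar G=\frac1M\sum_mG_m .$$
By Assumption 2, $G_m$ is at most the maximum of a walk with equally likely steps $+1$ and $-c$. We have
$$e^\theta+e^{-c\theta}\le\frac1{1-\theta}+\frac1{1+c\theta}=2 .$$
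Ville's maximal inequality for nonnegative supermartingales then gives
$$\mathbb P(\theta G_m\ge x)\le e^{-x}\qquad(x\ge0).\tag{4}$$
For $x\ge1$, convexity yields, under any dependence between the runs,
$$\mathbb P(\theta\bar G\ge x)\le\mathbb E(\theta\bar G-x+1)_+\le\frac1M\sum_m\mathbb E(\theta G_m-x+1)_+\le e^{1-x}.$$

Let $\Gamma=1\vee\sup_tR_N(t)/\{b+D_N(t)\}$. The event $\Gamma>c$ implies $\theta\bar G>\theta cb=b(c-1)/2$. Therefore
$$\mathbb E\Gamma\le1+\int_1^\infty\min\{1,e^{1-b(c-1)/2}\}\,dc=1+\frac4b .$$

When $\tau<\infty$, we have at $t=\tau$
$$R_N+D_S\le\Gamma(b+D)\le\Gamma q|\hat S|\qquad\text{and}\qquad 1\le q|\hat S|/b .$$
By Lemma 1, $FDP\le q(C_1\Gamma+1/b)$, and the ratio in part 2 is at most $q\Gamma/2$. Taking expectations and using $4C_1+1<6$ proves Theorem 1. ∎

For Remark 2, apply (2) with $J=[p]$, $\ell_j=1-\Pi_j(t)$, $r=\max_{j\in\hat S(t)}\ell_j$ and $\lambda=\lambda_{C_1}(r)$. The null terms are at most $C_1\Pi_j$, as before.

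Write $\ell_j=d_j+z_j$, where $z_j=1-\Pi_j-d_j$. A signal term is at most $\lambda_{C_1}(\ell_j)\Pi_j$, which vanishes if $\ell_j=0$. For $\ell>0$,
$$\lambda_{C_1}(\ell)/\ell=\min\{1/\ell,\;C_1/(1-\ell)\}\le1+C_1\le2C_1 .$$
So a signal term is at most $C_1d_j+2C_1\Pi_jz_j$. Hence $V\le C_1(R_N+D_S+2H)+1$, and the argument above applies with $D+2H$ in place of $D$. ∎

## S3 Proofs of Theorem 2 and Corollary 1

The next lemma uses offset symmetrization, as in Liang et al. (2015).

**Lemma S2.** *Let $(W_j,\xi_j)$ be finitely many independent pairs with $\xi_j\in[0,1]$. Put $F(t)=\sum_j\xi_j\mathbf 1\{W_j\ge t\}$. For $\varepsilon\in(0,1]$, each of*
$$\sup_t\{F(t)-(1+\varepsilon)\mathbb EF(t)\}_+\qquad\text{and}\qquad\sup_t\{\mathbb EF(t)-(1+\varepsilon)F(t)\}_+$$
*has expectation at most $5/\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/(2+\varepsilon)$, and let $F'$ be an independent copy of $F$. By Jensen's inequality, both expectations are at most
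$$(1-\eta)^{-1}\,\mathbb E\sup_t\{(1-\eta)F(t)-(1+\eta)F'(t)\}_+ .$$
Swap each pair with its copy according to independent fair signs $s_j$. The process in braces then has the law of
$$\sum_j(s_j-\eta)\xi_j\mathbf 1\{W_j\ge t\}+\sum_j(-s_j-\eta)\xi_j'\mathbf 1\{W_j'\ge t\}.$$
Given the pairs, each sum is a walk with independent steps as $t$ decreases. The steps satisfy $\mathbb E_s e^{2\eta(s-\eta)\xi}\le e^{2\eta^2(\xi^2-\xi)}\le1$. By Ville's inequality, the maximum of each walk has mean at most $1/(2\eta)$. The resulting bound is $1/\{\eta(1-\eta)\}\le5/\varepsilon$. ∎

Using the shape of a vote distribution to sharpen Markov's inequality goes back to Shah and Samworth (2013) and Ren et al. (2023). Here the shape follows from our assumptions. Put $A(x)=x/(2-x)$, which is increasing and $2$-Lipschitz on $[0,1]$.

**Lemma S3.** *Fix $t>0$ and put $\pi_l=\mathbb P(U_j\ge t,\ M\ell_j=l)$. The sequence $\pi_0,\dots,\pi_M$ is nonincreasing for nulls under Assumption 3, and for signals under Assumptions 3 and 4. In these cases, for $x\in[0,1]$,*
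$$\mathbb P(U_j\ge t,\ \ell_j\le x)\le\{1+A(x)\}\,\mathbb E\Pi_j(t)\qquad(j\in N),\tag{5}$$
$$(2x-1/M)_+\,\mathbb P(U_j\ge t,\ \ell_j\ge x)\le\mathbb E[\ell_j\mathbf 1\{U_j\ge t\}]\qquad(j\in S).\tag{6}$$

*Proof.* For a null, let $Z_{(1)}>\dots>Z_{(M+1)}$ be its ordered array. Exchangeability gives $\pi_l=\mathbb P(Z_{(l+1)}\ge t)/(M+1)$.

For a signal, let $L$ be its density with respect to $F_j$, and let the $Z_{(i)}$ be the order statistics of $M+1$ independent draws from $F_j$. Then $\pi_l=\mathbb E[L(Z_{(l+1)})\mathbf 1\{Z_{(l+1)}\ge t\}]/(M+1)$. Both expressions are nonincreasing in $l$.

A nonincreasing distribution on $\{0,\dots,\lfloor xM\rfloor\}$ has mean at most $xM/2$. Hence
$$\mathbb E\Pi_j(t)=\sum_l\pi_l(1-l/M)\ge(1-x/2)\sum_{l\le xM}\pi_l,$$
which is (5).

For (6), we may take $x>0$. It suffices to show $(2k-1)\sum_{l\ge k}\pi_l\le\sum_ll\pi_l$ for $k=\lceil xM\rceil$. By linearity we may take $\pi_l=\mathbf 1\{l\le i\}$, and the case $i<k$ is trivial. For $i\ge k$ the claim is $(2k-1)(i-k+1)\le i(i+1)/2$. This rearranges to $(i-2k+1)(i-2k+2)\ge0$, a product of consecutive integers. ∎

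**Lemma S4.** *Let $C=C_1$ under Assumptions 1 and 2, $C=C_2$ under Assumption 3, or $C=C_4+1/M$ under Assumptions 3 and 4. For each $\varepsilon\in(0,1]$ there is a random variable $G\ge0$ with $\mathbb EG\le K\varepsilon^{-2}$ such that*
$$V(t)\le(C+K\varepsilon)D(t)+G$$
*for all $t>0$ and all ways of breaking ties.*

*Proof.* For $C_1$, take $c=1+\varepsilon$ in Section S2. Then $R_N\le(1+\varepsilon)D_N+\bar G$, and (4) gives $\mathbb E\bar G\le4/\varepsilon$. Now apply Lemma 1.

For the other cases, let $\kappa\in\{2,4\}$ and $\beta=\kappa/2$. We first show that
$$\{1-\lambda_{C_\kappa}(\beta x)\}A(x)\le C_\kappa-1\qquad(0\le x\le1).\tag{7}$$
Put $y=\beta x$, so that $A(x)=y/(\kappa-y)$. We may assume $y<1/(1+C_\kappa)$. Multiply (7) by $\kappa-y$ and use $(C_\kappa-1)\kappa=C_\kappa\gamma$. The inequality becomes $y-y^2/(1-y)\le\gamma$, which is the bound $\varphi(y)\ge1-\gamma$.

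For each $a$ in the grid $\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1]$, put $a'=a$ if $\kappa=2$, and $a'=\{a-1/(2M)\}_+$ if $\kappa=4$. Let $\lambda_a=\lambda_{C_\kappa}(\beta a')$ and define
$$F_a(t)=\sum_{j\in N}\mathbf 1\{U_j\ge t\}\big[(1-\lambda_a)\mathbf 1\{\ell_j\le a+\varepsilon\}+\lambda_a(1-\ell_j)\big],$$
$$P_a(t)=\lambda_a\sum_{j\in S}\mathbf 1\{U_j\ge t,\ \ell_j\ge a\},\qquad L_S(t)=\sum_{j\in S}\ell_j\mathbf 1\{U_j\ge t\}\le D_S(t).$$
The cutoff $r$ of a nonempty $\hat S(t)$ lies in some interval $[a,a+\varepsilon]$. For that $a$, inequality (2) gives
$$V(t)\le1+F_a(t)+P_a(t)-\lambda_aL_S(t).\tag{8}$$
Below, an *error* is a nonnegative random variable that does not depend on $t$ and has mean at most $K/\varepsilon$.

*Null part.* For a null, $\mathbb E\Pi_j=\mathbb Ed_j$. By (5), (7) and the Lipschitz bound on $A$,
$$\mathbb EF_a\le\{C_\kappa+2(a+\varepsilon-a')\}\,\mathbb ED_N\le(C+2\varepsilon)\,\mathbb ED_N .$$
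Apply Lemma S2 to $F_a$ and to each $D_N^{(m)}$, and average over $m$. This gives $F_a\le(1+\varepsilon)^2(C+2\varepsilon)D_N$ up to an error.

*Signal part.* For $\kappa=2$, the proof of (3) gives $P_a-\lambda_aL_S\le C_2L_S$ pointwise. For $\kappa=4$, we have $\lambda_a\le(\lambda_a+C_4)\,2a'$, so (6) gives $\mathbb EP_a\le(\lambda_a+C_4)\mathbb EL_S$. Applying Lemma S2 to $P_a$ and $L_S$ yields $P_a-\lambda_aL_S\le(C_4+K\varepsilon)L_S$ up to an error.

Insert both parts into (8). Take $G$ to be one plus the sum of the errors over the at most $2/\varepsilon$ grid points. ∎

**Proof of Theorem 2.** If $\tau<\infty$, then $b+D(\tau)\le q|\hat S|$. Lemma S4 gives $FDP\le q(C+K\varepsilon+G/b)$. Take $\varepsilon=b^{-1/3}$. ∎

**Proof of Corollary 1.** Let $\tau^*=\max_m\tau_m$, with $V(\infty)=D(\infty)=R(\infty)=0$. Since $\bar s\le\max_m\hat s_m$, every reported feature was selected in some run. So at most $\Delta$ reported features have $U_j<\tau^*$.

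The other reported features have selection frequency $\Pi_j(\tau^*)>0$, and they form an initial segment of a ranking by $\Pi_j(\tau^*)$. Their number is at most $\bar s\le\lceil R(\tau^*)\rceil+\Delta$. Thus, for a suitable way of breaking ties, there are at most $V(\tau^*)+2\Delta$ false discoveries.

Also, $D(\tau^*)\le M^{-1}\sum_mD^{(m)}(\tau_m)\le q\bar s$. Lemma S4 now gives
$$FDP\le(C+K\varepsilon)q+\min\{1,(G+2\Delta)/\bar s\}.$$
The last term tends to zero in mean. Let $\varepsilon\downarrow0$.

Finally, suppose $\max_m\hat s_m/\min_m\hat s_m<M/(M-1)$. Then a feature selected in more runs has a larger averaged e-value. The ranking by averaged e-values is therefore one way of breaking ties in the ranking by frequency. ∎

## S4 Proofs of Theorems 3 and 4 and Remark 1

**Conventions.** In Theorems 3–6, the constructions use independent features in finitely many i.i.d. groups. Group sizes are proportional to $n$, and we suppress rounding. With probability tending to one, the following hold.

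- Within each group, score counts and the counts $R^{(m)}(t)$ and $D^{(m)}(t)$ are within $o(n)$ of their means, uniformly in $m$ and $t$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound.
- All losses $\ell_j$, and all $\Pi_j(t)$ at any fixed $t$, are within $o(1)$ of their conditional means given the data. This follows from Hoeffding's inequality and a union bound.

We work on these events and state counts up to $o(n)$. Since the FDP is bounded, limits in probability pass to the FDR.

**Realization by Model-X knockoffs.** Suppose each null is assigned a stationary reversible Markov chain on a countable set of scores. Suppose each signal is assigned a fixed score and a decoy law. Take one observation with independent covariates, as follows.

For a null, draw $X_j$ from the stationary law, let $\tilde X_j$ be one step of the chain, and use the identity as its score. For a signal, let $X_j$ and $\tilde X_j$ be independent and uniform on $(0,1)$. Put $Y=(X_j)_{j\in S}$. Let $u_j(x,Y)$ be the fixed score if $x=Y_j$, and the $x$-quantile of the decoy law otherwise.

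These are valid Model-X knockoffs, the non-null set is exactly $S$, and the scores have the prescribed laws.

**Proof of Theorem 3 for $\kappa=1$.** Let $r=y_0<1/2$. Choose $r'>r$ close to $r$, and $q'<q$ close to $q$. There are three groups.

- *Nulls* follow a chain on $\{0,1,2,\dots\}$. It moves from $0$ to $1$. From $x\ge1$ it moves up with probability $r$ and down otherwise. The chain is reversible and its stationary law has a geometric tail. Take enough nulls that $n$ of them have positive scores.
- *Doubtful signals*, $n_1=nr/(1-r')$ in number, have score $1/2$. Their decoy is $n$ with probability $r'$ and $0$ otherwise.
- *Sure signals*, $n_2$ in number, have score $1/2$ and decoy $0$.

At the smallest magnitude $t=1/2$, symmetry gives $R_N=D_N=n(1-r)$. Therefore
$$R=n+n_2,\qquad D=n\Big\{1-r+\frac{rr'}{1-r'}\Big\}.$$
Choose $n_2$ so that $D=q'R$. This is possible because $D/n>\varphi(r)>0.8$. All thresholds then equal $1/2$.

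The $n$ null candidates rank above every doubtful signal. So the output either contains all of them or contains no doubtful signal. In both cases it contains at least $n-o(n)$ nulls. The limiting FDP is thus at least
$$\frac{q'}{1-r+rr'/(1-r')},$$
which tends to $q/\varphi(y_0)=C_1q$ as $r'\downarrow r$ and $q'\uparrow q$.

All null scores are $O(\log n)$, and null candidates lose less often than doubtful signals. Hence the sorted statistics of each null candidate exceed those of each doubtful signal in every coordinate. The argument therefore applies to every $g$ in the statement.

**Proof of Theorem 3 for $\kappa=2,4$.** Put $\beta=\kappa/2$ and $r=y_0/\beta$.

- There are $n/r$ nulls, whose scores and decoys are i.i.d. uniform on $(0,1)$.
- There are $n_1=ny_0/\{2(1-y_0)\}$ doubtful signals. Their score is $2-r$ if $\kappa=2$, and is uniform on $(2-2r,2)$ if $\kappa=4$.
- There are $n_2$ sure signals, with scores uniform on $(2-1/n,2)$.

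All signal decoys are i.i.d. uniform on $(1,2)$. The required assumptions hold.

At $t=1-r$ there are $n$ null candidates, whose loss probabilities are uniform on $(0,r)$. The doubtful signals have mean loss $r$. Hence
$$D=n(1-r/2)+n_1r=n(1-\gamma/\kappa),$$
$$R=n(1-r/2)+n_1(1-r)+n_2=n+(1-1/\beta)n_1+n_2 .$$
Choose $n_2$ so that $D=qR$. This is possible because $D/q>1.14n$ and $n+n_1/2<1.11n$.

On $(0,1]$, the mean of $D(t)-qR(t)$ equals $(1-q)n(1-t^2)/(2r)$ plus a constant. It is strictly decreasing and vanishes at $1-r$. So $\tau$ and all the $\tau_m$ converge uniformly to $1-r$, and $\Delta=o(n)$.

The number of candidates with loss probability below $r$ is $n+(1-1/\beta)n_1+n_2=R$. For fixed small $\delta>0$, the number with loss probability at most $r-\delta/2$ is therefore smaller than $R$ by order $n$. It follows that all candidates with loss probability at most $r-\delta$ are reported. The output thus contains $n-o(n)$ nulls, and its FDP tends to $qn/D=C_\kappa q$. ∎

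**Proof of Theorem 4.** Suppose first that
$$w(u,v)\le|w(u,v')|\qquad\text{for all }u,v\text{ and all }v'\ne u.\tag{9}$$
Put $h(u)=\sup_vw(u,v)$. This is finite by (9), and nonnegative because $w(u,u)=0$.

For $u\ne v$, condition (9) and antisymmetry give $|w(u,v)|\ge\max\{h(u),h(v)\}$. On the other hand, $|w(u,v)|\le h(u)$ if $w(u,v)\ge0$, and $|w(u,v)|\le h(v)$ if $w(u,v)\le0$. This proves the representation in case 1. The statistics are then anchored at $h(U_j)$, so Theorem 1 applies.

If (9) fails, there are distinct $u,v,v'$ with $t_0=w(u,v)>t_1=|w(u,v')|$. Fix $0<\delta<q/(1+q)$ and use three groups.

- There are $2n$ nulls whose chain moves from $u$ to $v$ with probability $\delta$, and to $v'$ otherwise. From $v$ and $v'$ it returns to $u$.
- There are $8n/(1-q)$ nulls whose chain alternates between $u$ and $v'$.
- There are $2n/q$ signals with score $u$. Their decoy is $v$ with probability $\delta/2$, and $v'$ otherwise.

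Both chains are reversible, and the only magnitudes are $t_0$ and $t_1$. At $t_0$ we have $D=n\delta$ and $R=n\delta(1+1/q)$, so the constraint holds with a margin of order $n$. If $t_1>0$, then at $t_1$
$$D-qR\ge(1-q)R_N-q|S|\ge4n-2n>0 .$$
Thus all thresholds equal $t_0$, and the power of one run tends to $\delta/2$.

The $n$ nulls of the first group that are in state $u$ have selection frequency $\delta+o(1)$. Every signal has frequency $\delta/2+o(1)$. Since $R<n$, every reported feature is null. ∎

**Proof of Remark 1.** Take $p=M=n$, and let all features be signals with score $1$. Let the decoy of feature $j$ be $0$ with probability $\min(1,0.65n/j)$, and $2$ otherwise. Put $a=0.65(1-\log0.65)=0.93000\ldots$

By Hoeffding's inequality, with probability tending to one every run has $(a+o(1))n$ statistics equal to $1$, and the rest equal $-2$. Since $(1-a)/a<0.08$, Algorithm 1 selects $(a+o(1))n$ features.

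The e-values of Ren and Barber are $p\,\mathbf 1\{T_j^{(m)}\ge t_m\}/\{1+D^{(m)}(t_m)\}$, for thresholds $t_m>0$. They vanish unless $t_m\le1$. So for any choice of thresholds, the $k$th largest average $e_{(k)}$ satisfies, uniformly in $k$,
$$\frac{k\,e_{(k)}}{p}\le\frac{0.65}{1-a}+o(1)<10 .$$
The e-BH procedure at level $0.1$ selects nothing unless $ke_{(k)}/p\ge10$ for some $k$. ∎

## S5 Proof of Theorem 5

Let $Z,Z'$ be independent standard normal variables, and put $\bar\Phi(x)=\mathbb P(Z>x)$.

**Sum.** The statistic is $w_{\max}(2|\hat\mu_j|,2|\omega_j^{(m)}|)$, so Assumption 3 holds. The density of $|\hat\mu_j|$ relative to that of $|\omega_j^{(m)}|$ is proportional to $\cosh(\mu_jx/\sigma_j^2)$, which is nondecreasing for $x\ge0$. So Assumption 4 holds, and Theorem 2 applies.

**Product.** The statistic is $\hat\mu_j^2-(\omega_j^{(m)})^2$. Every member of $\hat S(t)$ has $\Pi_j(t)>0$, so
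$$V(t)\le F(t):=\sum_{j\in N}\mathbf 1\{\hat\mu_j^2\ge t\}.$$
Polar coordinates give $\mathbb P(Z^2\ge x)=\mathbb E\exp\{-x/(2\cos^2\Theta)\}$, with $\Theta$ a uniform angle. By Chebyshev's association inequality,
$$\mathbb P(Z^2\ge x+y)\ge\mathbb P(Z^2\ge x)\,\mathbb P(Z^2\ge y)\qquad(x,y\ge0).$$
Integrating over $y=Z'^2$ gives $\mathbb P(Z^2\ge x)\le2\,\mathbb P(Z^2-Z'^2\ge x)$. Hence $\mathbb EF\le2\,\mathbb ED_N$.

Lemma S2 now gives $V\le2(1+\varepsilon)^2D+G$ with $\mathbb EG\le K/\varepsilon$. Conclude as in Theorem 2, with $\varepsilon=b^{-1/2}$.

**Minimum.** The statistic is $T=|\hat\mu|-|\omega|$. Write $Q(t)=\mathbb P(T\ge t\mid\hat\mu)$, which has no atoms in $(0,1)$. We may assume $\varepsilon\le q/4$. We choose three groups in turn.

*Group I consists of nulls with $\sigma=1/a$.* Given $|Z|>a$, the overshoot $|Z|-a$ tends to zero in probability as $a\to\infty$. Hence $\mathbb EQ(1)/\mathbb P\{Q(1)>0\}\to0$. Fix $a$ and $\delta\in(0,1)$ such that
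$$\mathbb P\{Q(1)>\delta\}>\frac{6}{q(1-q)}\,\mathbb EQ(1).$$
Choose the group size so that the group contributes $qn/2$ to $R(1)$. More than $3n/(1-q)$ of its members then have $\Pi_j(1)>\delta$.

*Group II consists of signals with $\mu=1/2$ and $\sigma=1/(2x)$.* Define $z>0$ by $\mathbb P(|Z'|\le z)=\delta$. Then
$$\mathbb P\{Q(1)\ge\delta\}\le2\bar\Phi(x+z),\qquad\mathbb P(T\le-1)\le2\bar\Phi(2x),$$
$$\mathbb P(T\ge1)\ge\mathbb P(|Z'|\le z/2)\,\bar\Phi(x+z/2).$$
Fix $x$ so large that the first two probabilities are less than $\varepsilon\,\mathbb P(T\ge1)$. By continuity, fix $\eta\in(0,1)$ such that
$$\mathbb P(T\ge1-\eta)<2\,\mathbb P(T\ge1),\qquad\mathbb P\{Q(1-\eta)\ge\delta\}<\varepsilon\,\mathbb P(T\ge1).$$
Take $|S|=n/\mathbb P(T\ge1)$.

*Group III consists of nulls with a very small $\sigma$.* As $\sigma\to0$, we have $\mathbb P(T\ge1)/\mathbb P(T\ge1-\eta)\to0$. So we can choose $\sigma$ and the group size so that the group contributes $|S|/(1-q)$ to $R(1-\eta)$ and at most $qn/4$ to $R(1)$.

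At $t=1$ we have $D\le qn$ and $R\ge n+qn/2$, so the constraint holds with a margin of order $n$. For $t\le1-\eta$,
$$D-qR\ge(1-q)R_N-q|S|\ge(1-q)|S|>0 .$$
The output is therefore $\hat S(t)$ for some $t\in(1-\eta,1]$ with $D(t)\le qR(t)$.

At this $t$, up to $o(n)$, we have $R=R_N+R_S\le qR+2n$. Thus $n\le R\le2n/(1-q)$. Group I alone has more members than this with $\Pi_j(t)>\delta$, so every reported feature has $\Pi_j(t)>\delta$. At most $\varepsilon n$ signals have this property. Hence $FDP\ge1-\varepsilon-o(1)$. ∎

## S6 Proof of Theorem 6

**Decomposition into blocks.** Fix $t>0$ and let $I=\#\{j:U_j\ge t\}$. Since $[\Lambda_i]-[\Lambda_{i-1}]\in\{0,1\}$, the list has exactly $[\Lambda_i]$ members after step $i$.

For $l=-1,0,\dots,M$, let $i_l$ be the last $i\in\{0,\dots,I\}$ after which the list has no member with $M\ell_j>l$. Then $i_{-1}\le i_0\le\dots\le i_M=I$, and the list is empty after step $i_{-1}$.

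After any step $i\in(i_l,I]$, the list still has a member with $M\ell_j>l$. A feature deleted at that step has maximal loss, so it too has $M\ell_j>l$. It was therefore inserted after step $i_l$. Consequently, the final list restricted to the first $i_l$ features equals the list after step $i_l$.

For $0\le l\le M$, let $J_l=\{i_{l-1}+1,\dots,i_l\}$, and let $B_l$ be its intersection with the final list. The preceding paragraph gives three facts:

- members of $B_l$ have $\ell_j\le l/M$;
- members of $J_l\setminus B_l$ were deleted after step $i_{l-1}$, so they have $\ell_j\ge l/M$;
- $|B_l|-\sum_{j\in J_l}(1-\ell_j)=e_{i_l}-e_{i_{l-1}}$, where $e_i=[\Lambda_i]-\Lambda_i\in[-1/2,1/2]$.

Apply (3) to each block with $r=l/M$, and write $\lambda_l=\lambda_C(l/M)$. These numbers increase from $0$ to $1$, so the rounding terms add up to
$$\sum_{l=0}^M\lambda_l(e_{i_l}-e_{i_{l-1}})=\sum_{l=1}^M(\lambda_l-\lambda_{l-1})(e_I-e_{i_{l-1}})\le1 .$$
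Thus, for every $C\ge1$, the number $V'(t)$ of nulls on the list satisfies
$$V'(t)\le\sum_{j\in N}\mathbf 1\{U_j\ge t\}\,\psi_C(\ell_j)+CD_S(t)+1.\tag{10}$$

**Upper bounds.** For $C=C_1$, inequality (10) gives the first inequality of Lemma 1 for $V'$. If $b\ge1$ and $\tau<\infty$, then $R(\tau)\ge b$, so $R(\tau)/[R(\tau)]\le1+1/b$. The proof of Theorem 1 now gives $FDR\le(1+1/b)(C_1+6/b)q$.

Next take $C=C_*\ge1$, and put $\zeta(x)=\psi_C(x)-C(1-x)$. Since $\int_0^r\varphi=-\log(1-r)-r^2$, the mean of $\varphi$ over any $[0,r]$ is at least $1/C_*$.

For $1\le k<M$, the average of $\varphi$ over $\{0,1/M,\dots,k/M\}$ is a convex combination of the trapezoidal average and the average of the two endpoint values. By convexity, both are at least the mean of $\varphi$ over $[0,k/M]$. Together with $\varphi(0)=1$ and (1), this shows that
$$\sum_{l\le k}\zeta(l/M)\le0\qquad\text{for all }0\le k\le M .$$

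For a null, the sequence $\pi_l$ is nonincreasing by Lemma S3. Summation by parts gives $\sum_l\pi_l\zeta(l/M)\le0$. So the first sum in (10) has mean at most $C_*\mathbb ER_N(t)=C_*\mathbb ED_N(t)$. Lemma S2 then gives
$$V'(t)\le(1+\varepsilon)^2C_*D(t)+G\quad\text{for all }t,\qquad\mathbb EG\le K/\varepsilon .$$
Taking $\varepsilon=b^{-1/2}$ completes part 1. For part 2, divide by the length of the list, pass to the limit, and let $\varepsilon\downarrow0$.

**Lower bound.** Let $r$ attain the maximum defining $C_*$. Let $\delta=r/k_0$ for a large integer $k_0$, and put $x_k=(k+1)\delta<1$ for $1\le k\le k_0$. Use the following groups.

- There are $n$ nulls, whose scores and decoys are i.i.d. uniform on $(0,1)$.
- For each $k$, there are $n_k=n\delta x_k/(1-x_k)$ signals of type $k$, with score $1-(k-1)\delta$. Their decoy is $2$ with probability $x_k$, and $0$ otherwise.
- There are some sure signals, with score $3$ and decoy $0$.

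The sure signals are inserted first and cause no deletions. Stage $k$ then inserts the type-$k$ signals, followed by the nulls with scores in $(1-k\delta,1-(k-1)\delta)$. The number of deletions in this stage is within one of its total loss, which is at most
$$n_kx_k+nk\delta^2+o(n)=n_k-n\delta^2+o(n).$$

Hence a type-$k$ signal is on the list whenever a deletion is made in stage $k$. Either it has just been inserted, or all $n_k$ have been inserted and fewer than $n_k$ deleted. Its loss is $(k+1)\delta+o(1)$, while every null inserted so far has loss at most $k\delta+o(1)$. So no null is deleted in stages $1,\dots,k_0$, and the list at $t=1-r$ contains $nr$ nulls.

At this threshold, as $\delta\to0$,
$$\frac Dn=r-\frac{r^2}2+\sum_k\frac{\delta x_k^2}{1-x_k}\longrightarrow\int_0^r\varphi=\frac r{C_*}.$$
Without the sure signals, $R/n=r-r^2/2+\sum_k\delta x_k\to r$. Since $q\le0.8<1/C_*$, for small $\delta$ we can choose the number of sure signals so that $D=qR$ at $t=1-r$.

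On $(0,1-r+\delta]$, the signal contributions to $D$ and $R$ are constant. So the mean of $D-qR$ is strictly decreasing there, and $\tau\to1-r$. The FDP converges to $qnr/D$, which tends to $C_*q$ as $\delta\to0$. ∎
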